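# On a Constant-Memory Algorithm for Finitely Many Strict Pseudocontractions and a Variational Inequality Visited in Any Fair Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that finitely many operators on a real Hilbert space are evaluated one at a time, in an order known only to be fair: each operator occurs infinitely often. We construct an algorithm that stores three half-spaces and uses neither the index of the current operator nor the number of operators. It converges in norm for every fair order, provided that the operators are demiclosed cutters with a common fixed point. No compactness, error bound or restriction on waiting times is needed. The limit solves the hierarchical variational inequality of a given contraction, which must be a gradient (for instance, a constant). The result covers finitely many strict pseudocontractions together with a Lipschitzian, pseudomonotone, sequentially weakly continuous variational inequality. The classical fixed-memory methods lack this property. Under fair orders, Haugazeau's method can fail to converge weakly for three discontinuous demiclosed cutters, and Dykstra's method can converge to a wrong point for four convex sets in $\mathbb R^4$.

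**Keywords:** unrestricted order; strong convergence; strict pseudocontraction; pseudomonotone variational inequality; Dykstra's algorithm

**MSC:** 47H09; 47J25; 65K15; 90C25

## 1. Introduction and Preliminaries

Let $H$ be a real Hilbert space, and let $P_C$ be the projection onto a nonempty closed convex set $C\subset H$. We call $U:H\to H$:

(i) a $\zeta$-strict pseudocontraction, $\zeta\in[0,1)$, if $B=I-U$ satisfies $\langle Bv-Bw,v-w\rangle\ge\frac{1-\zeta}{2}\|Bv-Bw\|^2$ for all $v,w$;

(ii) pseudomonotone if $\langle Uv,w-v\rangle\ge0$ implies $\langle Uw,w-v\rangle\ge0$;

(iii) a cutter if $\langle v-Uv,p-Uv\rangle\le0$ for all $v\in H$ and $p\in\mathrm{Fix}(U)$;

(iv) a demiclosed cutter if, in addition, $v_k\rightharpoonup v$ and $v_k-Uv_k\to0$ imply $Uv=v$.

The fixed point set of a cutter is the intersection of the half-spaces in (iii), so it is closed and convex. Projections are demiclosed cutters. An *order* is a sequence $r(0),r(1),\dots$ in a finite index set. It is *fair* if it takes every value infinitely often.

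For $A:H\to H$, let $\mathrm{VI}(C,A)$ be the set of $z\in C$ with $\langle Az,w-z\rangle\ge0$ for all $w\in C$. Fix $\gamma>0$ and $l,\mu\in(0,1)$. The subgradient extragradient step $S$ is defined by
$$y=P_C(v-\ell Av),\qquad C_v=\{w:\langle v-\ell Av-y,w-y\rangle\le0\},\qquad Sv=P_{C_v}(v-\ell Ay),$$
where $\ell$ is the largest of $\gamma,\gamma l,\gamma l^2,\dots$ for which $\ell\|Av-Ay\|\le\mu\|v-y\|$.

In 2019, Ceng, Petruşel and Yao [1] sought a point of $\Omega=\mathrm{VI}(C,A)\cap\bigcap_{i=1}^N\mathrm{Fix}(T_i)$, where the $T_i$ are strict pseudocontractions. They studied the scheme
$$\begin{cases}v_n=x_n+\sigma_n(x_n-x_{n-1}),\\ x_{n+1}=\beta_nx_n+\gamma_nSv_n+\delta_nT_{n\bmod N}\big(\alpha_nf(x_n)+(1-\alpha_n)Sv_n\big),\end{cases}$$
with a contraction $f$. Under their hypotheses, its bounded, asymptotically regular runs converge in norm to the solution of the hierarchical variational inequality (HVI)
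$$x^*\in\Omega,\qquad\langle(I-f)x^*,\omega-x^*\rangle\ge0\quad\forall\omega\in\Omega.\tag{1}$$

Schemes of this kind depend on the order, because anchoring makes them forget an operator that has not been used recently. For example, take $C_1=[1,\infty)$ and $C_2=\mathbb R$, with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. If the index $1$ is rare enough, the iteration $x_{n+1}=(1-\alpha_n)P_{C_{r(n)}}x_n$ clusters at both $0$ and $1$.

Fair orders have mostly been studied for plain products. Amemiya and Ando [2] proved weak convergence for projections onto subspaces; nonlinear results are in [3–5]. Norm convergence holds in finite dimensions [6] and under regularity assumptions [7]. In general it fails, already for two convex sets [8] and for three subspaces [9,10]. For recent work on restricted classes of orders, see [11].

Two classical fixed-memory methods converge in norm to the feasible point nearest to $x_0=u$ when the order is cyclic. Haugazeau's method [12] for cutters $U_i$ is
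$$\begin{cases}H_n=\{v:\langle x_n-U_{r(n)}x_n,v-U_{r(n)}x_n\rangle\le0\},\\ W_n=\{v:\langle u-x_n,v-x_n\rangle\le0\},\\ x_{n+1}=P_{H_n\cap W_n}u.\end{cases}\tag{2}$$
It also tolerates bounded gaps between the uses of each index [13,14]. Dykstra's method [15] for sets $C_i$ starts with corrections $q_i=0$ and performs
$$x_{n+1}=P_{C_{r(n)}}(x_n+q_{r(n)}),\qquad q_{r(n)}:=x_n+q_{r(n)}-x_{n+1}.\tag{3}$$
Hundal and Deutsch [16] extended it to noncyclic orders under further conditions.

There are two easy ways to make the order irrelevant. One can retain every cut, as in the shrinking projection method [17], at the cost of unbounded memory. If the indices are visible, one can instead discard evaluations until the desired operator appears.

We show that neither device is needed. Our algorithm has constant memory, acts on every nonzero residual, reads no index, and converges in norm for every fair order (Theorems 1 and 2). To our knowledge, it is the first method with these properties for general finite families of demiclosed cutters. Neither (2) nor (3) has them (Example 1 and Theorem 3). The family must be finite and, unlike in [1], $f$ must be a gradient.

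The outer approximation framework comes from [12,13]. Aggregation by multipliers is due to Kiwiel [18], and phases with restricted memory appear in level methods [19]. The new ingredient is a rule that repeatedly forces the whole memory to be rebuilt from recent cuts. This drives the iterates towards the solutions for subfamilies, of which there are only finitely many.

From now on, $f=\nabla F:H\to H$ is a $\delta$-contraction with $\delta\in[0,1)$. Put
$$\Phi=\tfrac12\|\cdot\|^2-F,\qquad\kappa=\tfrac{1-\delta}{2}.$$
The function $\Phi$ is strongly convex, coercive, weakly lower semicontinuous and bounded on bounded sets. Let $\pi(Q)$ be its minimizer over a nonempty closed convex set $Q$. Then $\pi(Q)$ is the fixed point of $P_Q\circ f$, and $\pi(\Omega)$ is the solution of (1). For continuous affine functions $\psi_j$, possibly constant, write
$$Q(\psi_1,\dots,\psi_m)=\{v:\psi_j(v)\le0\text{ for all }j\}.$$
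The first lemma records standard consequences of strong convexity and Farkas' lemma.

**Lemma 1.** *(a) $\Phi(v)-\Phi(\pi(Q))\ge\kappa\|v-\pi(Q)\|^2$ for all $v\in Q$.*

*(b) A point $x\in Q=Q(\psi_1,\dots,\psi_m)$ equals $\pi(Q)$ if and only if there are multipliers $\lambda_j\ge0$ with $\lambda_j\psi_j(x)=0$ and $f(x)-x=\sum_j\lambda_j\nabla\psi_j$.*

**Lemma 2.** *If $T$ is a $\zeta$-strict pseudocontraction, then $U=I-\frac{1-\zeta}2(I-T)$ is a demiclosed cutter with $\mathrm{Fix}(U)=\mathrm{Fix}(T)$.*

**Proof.** Taking $w=p\in\mathrm{Fix}(T)$ in (i) gives $\langle v-Uv,v-p\rangle\ge\|v-Uv\|^2$, which is (iii). Let $B=I-T$, $v_k\rightharpoonup v$ and $Bv_k\to0$. Then $\langle Bv_k-Bv,v_k-v\rangle\to0$, so (i) gives $Bv=0$. □

**Lemma 3.** *Let $A$ be $L$-Lipschitzian and pseudomonotone on $H$ and sequentially weakly continuous on $C$, with $\mathrm{VI}(C,A)\ne\emptyset$. Then $\frac12(I+S)$ is a demiclosed cutter with fixed point set $\mathrm{VI}(C,A)$.*

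**Proof.** By Lemma 6 and inequality (5) of [1], we have $\min\{\gamma,\mu l/L\}\le\ell\le\gamma$ and
$$\|Sv-p\|^2\le\|v-p\|^2-(1-\mu)\|v-y\|^2\qquad\forall p\in\mathrm{VI}(C,A).\tag{4}$$
Thus every such $p$ is fixed by $S$ and satisfies the inequality in (iii) for $\frac12(I+S)$. It remains to show that $v_k\rightharpoonup z$ and $v_k-Sv_k\to0$ imply $z\in\mathrm{VI}(C,A)$. We follow [1,20].

By (4), the corresponding points $y_k\in C$ satisfy $v_k-y_k\to0$. Hence $y_k\rightharpoonup z\in C$. We may assume $Az\neq0$, and then $\liminf\|Ay_k\|>0$. Fix $w\in C$. Since $\langle Av_k,w-y_k\rangle\ge\ell_k^{-1}\langle v_k-y_k,w-y_k\rangle$, we have
$$\theta_k:=\max\{0,\langle Ay_k,y_k-w\rangle\}\to0.$$
The points $w_k=w+\theta_kAy_k/\|Ay_k\|^2$ tend to $w$ and satisfy $\langle Ay_k,w_k-y_k\rangle\ge0$. Hence $\langle Aw_k,w_k-y_k\rangle\ge0$, and in the limit $\langle Aw,w-z\rangle\ge0$. Replacing $w$ by $z+t(w-z)$ and letting $t\downarrow0$ finishes the proof. □

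## 2. Main Results

Let $U_0,\dots,U_N$ be demiclosed cutters, and let $r$ be a fair order on $\{0,\dots,N\}$. For a nonempty index set $J$, put $\Omega_J=\bigcap_{i\in J}\mathrm{Fix}(U_i)$, and let $\Omega=\Omega_{\{0,\dots,N\}}$.

---

**Algorithm 1**

**Initial Step:** Put $x_0=z=\pi(H)$ and $\tau=\epsilon=+\infty$. Take the affine functions $a\equiv-1$ and $b\equiv c\equiv0$.

**Iteration Steps:**

*Step 1.* Receive $g_n=x_n-U_{r(n)}x_n$. If $g_n=0$, put $x_{n+1}=x_n$ and go to the next iteration. Otherwise put $\epsilon:=\min\{\epsilon,\|g_n\|\}$ and form the cut
$$h_n(v)=\langle g_n,v-x_n\rangle+\tfrac12\|g_n\|^2.$$

*Step 2.* Stop if $Q(a,b,c,h_n)=\emptyset$. Otherwise calculate $x_{n+1}=\pi(Q(a,b,c,h_n))$, with any multipliers $\lambda_1,\dots,\lambda_4$ as in Lemma 1(b). Put
$$\tilde c=\lambda_3c+\lambda_4h_n,\qquad\tilde b=\lambda_2b+\tilde c.$$

*Step 3.* Apply the first applicable rule.

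- (R1) If $a(x_{n+1})<0$, put $(a,b,c):=(\tilde b,0,0)$, $z:=x_{n+1}$, $\tau:=\epsilon/4$, and then $\epsilon:=+\infty$.
- (R2) If $\|x_{n+1}-z\|\ge\tau$, put $(b,c):=(\tilde b,0)$ and $z:=x_{n+1}$.
- (R3) Otherwise put $c:=\tilde c$.

---

Five vectors and five real numbers pass from one iteration to the next. If $f\equiv u$, then $x_0=u$ and Step 2 is a quadratic program in four variables. For nonconstant $f$, Step 2 is implicit and is assumed to be solved exactly.

We write $a_n,b_n,c_n,z_n$ for the values at the start of iteration $n$. By (iii), every cut satisfies
$$h_n(p)\le-\tfrac12\|g_n\|^2\qquad\forall p\in\mathrm{Fix}(U_{r(n)}).\tag{5}$$

**Lemma 4.** *As long as Algorithm 1 runs,*
$$x_n=\pi(Q(a_n,b_n,c_n)),\qquad z_n=\pi(Q(a_n,b_n)),\tag{6}$$
$$\Phi(x_{n+1})-\Phi(x_n)\ge\kappa\|x_{n+1}-x_n\|^2\ge\tfrac\kappa4\|g_n\|^2.\tag{7}$$

**Proof.** Relation (6) holds for $n=0$, and an iteration with $g_n=0$ changes nothing. Let $g_n\ne0$. Lemma 1(b) gives $\tilde b(x_{n+1})=\tilde c(x_{n+1})=0$ and
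$$f(x_{n+1})-x_{n+1}=\lambda_1\nabla a_n+\lambda_2\nabla b_n+\nabla\tilde c=\lambda_1\nabla a_n+\nabla\tilde b.$$
By the same lemma, $x_{n+1}=\pi(Q(a_n,b_n,\tilde c))=\pi(Q(a_n,\tilde b))$. Under (R1) we have $\lambda_1=0$, so also $x_{n+1}=\pi(Q(\tilde b))$. Hence each rule preserves (6).

The first inequality in (7) follows from (6) and Lemma 1(a). The second follows from $h_n(x_{n+1})\le0$. □

The uses of (R1) divide the run into phases. Put $n_0=0$, and let $n_k-1$ be the iteration at which (R1) is used for the $k$th time. *Phase $k$* consists of the iterations $n_k\le n<n_{k+1}$, or of all $n\ge n_k$ if (R1) is never used again. Let $J_k$ be the set of indices $r(n)$ occurring in this phase, and let $y_k=x_{n_k}$. Throughout the phase, $a$ and $\tau$ have fixed values $a^k$ and $\tau_k$.

**Lemma 5.** *Suppose that phase $k\ge1$ is reached. Then:*

*(a) $y_k=\pi(Q(a^k))$, $a^k(y_k)=0$ and $\Omega_{J_{k-1}}\subset Q(a^k)$;*

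*(b) $0<\tau_k<\infty$, and if $a^k(v)\ge0$, then some $U_i$ has no fixed point at distance less than $2\tau_k$ from $v$.*

**Proof.** The first two claims in (a) were shown in the proof of Lemma 4. The functions $b$ and $c$ vanish at the start of each phase, and $a$ is never added to them. Therefore
$$a^k=\sum_n\mu_nh_n,\qquad\mu_n\ge0,$$
where $n$ ranges over the iterations of phase $k-1$ with $g_n\ne0$. Together with (5), this proves (a).

The number $\tau_k$ is a quarter of the least of these finitely many norms $\|g_n\|$. Not all $\mu_n$ vanish: otherwise $y_k=\pi(H)=x_0$, whereas (7) gives $\Phi(y_k)>\Phi(x_0)$. Thus $a^k(v)\ge0$ implies $h_n(v)\ge0$ for one of these $n$. For $p\in\mathrm{Fix}(U_{r(n)})$, inequality (5) yields
$$\|g_n\|\,\|v-p\|\ge h_n(v)-h_n(p)\ge\tfrac12\|g_n\|^2.$$
Hence $\|v-p\|\ge2\tau_k$. □

**Theorem 1.** *Let $U_0,\dots,U_N$ be demiclosed cutters, let $f$ be a contraction that is a gradient, and let $r$ be any fair order. The following are equivalent:*

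*(a) $\Omega\ne\emptyset$;*

*(b) Algorithm 1 never stops and $\{x_n\}$ is bounded;*

*(c) Algorithm 1 never stops and $\{x_n\}$ converges in norm.*

*In that case the limit is the solution $x^*$ of the HVI (1), and*
$$\sum_{n=0}^\infty\|x_n-U_{r(n)}x_n\|^2\le\frac4\kappa\big(\Phi(x^*)-\Phi(x_0)\big).\tag{8}$$
*If $f\equiv u$, then $x^*=P_\Omega u$ and the right side equals $4\,\mathrm{dist}(u,\Omega)^2$.*

**Proof.** Assume (a). By (5) and induction, the functions $a_n,b_n,c_n,h_n$ are nonpositive on $\Omega$. So the algorithm never stops, and
$$\Phi(x_n)\le\Phi(\pi(\Omega))\qquad\forall n.\tag{9}$$
Coercivity gives (b). Clearly (c) also implies (b).

Now assume (b). By (7), $\Phi(x_n)$ increases to a finite limit and $g_n\to0$. If every $g_n$ is zero, the sequence is constant and we pass directly to Step 4. Otherwise the first nonzero $g_n$ triggers (R1), since $a\equiv-1$ initially. Thus phase $0$ ends.

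**Step 1.** We show that every phase ends. Suppose that phase $k\ge1$ is infinite. If (R2) is used at an iteration $n$ of this phase, then $z_{n+1}\in Q(a_n,b_n)$. By (6) and Lemma 1(a),
$$\Phi(z_{n+1})-\Phi(z_n)\ge\kappa\tau_k^2.$$
Since every $z_n$ is an iterate, this happens only finitely often. Hence $z_n$ is eventually a fixed vector $z$, and $\|x_n-z\|<\tau_k$ for all large $n$.

Either $z=y_k$, or $z$ was assigned by (R2) after the test in (R1) had failed. In both cases $a^k(z)\ge0$. Let $i$ be the index given by Lemma 5(b) for $v=z$. By fairness, $\{x_n:r(n)=i\}$ is an infinite bounded subsequence. Since $g_n\to0$, any of its weak cluster points is a fixed point of $U_i$. Such a point lies within distance $\tau_k$ of $z$, which contradicts the choice of $i$.

**Step 2.** We show that the phases shrink. For $k\ge1$ and $n_k\le n\le n_{k+1}$, we have $x_n\in Q(a^k)$. Lemmas 1(a) and 5(a) give
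$$\kappa\max_{n_k\le n\le n_{k+1}}\|x_n-y_k\|^2\le\Phi(y_{k+1})-\Phi(y_k)\to0.\tag{10}$$

**Step 3.** We show that $\{x_n\}$ converges in norm. Consider the finite set
$$\mathcal P=\{\pi(\Omega_J):\emptyset\ne J\subset\{0,\dots,N\},\ \Omega_J\ne\emptyset\}.$$
Every subsequence of the phases has a further subsequence along which $J_k$ is a fixed set $J$ and $y_{k+1}\rightharpoonup\tilde x$. Let $i\in J$. In each of these phases, choose an iteration $m_k$ with $r(m_k)=i$. By (10), $x_{m_k}\rightharpoonup\tilde x$, while $x_{m_k}-U_ix_{m_k}\to0$. Therefore $\tilde x\in\Omega_J$.

Put $p=\pi(\Omega_J)\in\mathcal P$. By Lemma 5(a), $p\in Q(a^{k+1})$, and so
$$\kappa\|p-y_{k+1}\|^2\le\Phi(p)-\Phi(y_{k+1})\le\Phi(\tilde x)-\Phi(y_{k+1}).$$
Weak lower semicontinuity shows that $y_{k+1}\to p$ along this subsequence.

Consequently $\mathcal P\neq\emptyset$ and $\mathrm{dist}(y_k,\mathcal P)\to0$ along the whole sequence. Also $y_{k+1}-y_k\to0$ by (10). Since $\mathcal P$ is finite, its point nearest to $y_k$ is eventually a constant $\bar x$. Thus $y_k\to\bar x$, and (10) gives $x_n\to\bar x$.

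**Step 4.** We identify the limit $\bar x$. Fairness, demiclosedness and $g_n\to0$ give $\bar x\in\Omega$. This proves (a) and (c). By (9), $\Phi(\bar x)\le\Phi(\pi(\Omega))$, so $\bar x=\pi(\Omega)=x^*$. Summing (7) gives (8). □

We now return to the common solution problem of [1].

**Theorem 2.** *Let $T_1,\dots,T_N$ be $\zeta$-strict pseudocontractions on $H$. Let $A$ be Lipschitzian and pseudomonotone on $H$ and sequentially weakly continuous on $C$. Assume that*
$$\Omega=\mathrm{VI}(C,A)\cap\bigcap_{i=1}^N\mathrm{Fix}(T_i)\ne\emptyset$$
*and that the contraction $f$ is a gradient. Run Algorithm 1 with*
$$U_0=\tfrac12(I+S),\qquad U_i=I-\tfrac{1-\zeta}2(I-T_i)\quad(1\le i\le N).$$
*Then, for every fair order, $\{x_n\}$ converges in norm to the solution of the HVI (1).*

**Proof.** Combine Lemmas 2 and 3 with Theorem 1. □

Here asymptotic regularity is a conclusion, $A(C)$ may be unbounded, and any $\delta<1$ is allowed.

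Finally, we show that (2) and (3) can fail under fair orders. The following example uses slow motion along quarter circles, as in [8].

**Example 1.** *There are three demiclosed cutters on $\ell_2$ with a common fixed point, and a fair order, for which (2) does not converge weakly.*

Let $u=x_0=0$, and let $e_0,e_1,\dots$ be the standard basis. Put $\xi_1=e_1$ and $\alpha_1=1$. For $n\ge2$, choose unit vectors $\xi_n=\alpha_ne_1+\sqrt{1-\alpha_n^2}\,\eta_n$, with $\eta_n\perp e_0,e_1$, such that:

- $\eta_n\rightharpoonup0$, $\alpha_n\in[0,\frac12]$ and $\alpha_2=\frac12$;
- each of the cases $\alpha_n=\frac12$, $\alpha_n=0$ and $0<\alpha_n<\frac12$ occurs infinitely often;
- $0<\langle\xi_n,\xi_{n+1}\rangle<1$ and $\prod_{n\ge2}\langle\xi_n,\xi_{n+1}\rangle>\frac14$.

To obtain them, let $\eta$ run along the quarter circles $e_2\to e_3\to\cdots$, while $\alpha$ goes from $\frac12$ to $0$ and back on each circle. Sampling one circle in $M$ equal steps contributes $O(1/M)$ to $\sum(1-\langle\xi_n,\xi_{n+1}\rangle)$, so sufficiently fine sampling works.

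For $n\geq1$, put
$$s_n=\prod_{j\ge n}\langle\xi_j,\xi_{j+1}\rangle^{-1},\qquad x_n=\frac{e_0+s_n\xi_n}{1+s_n^2},\qquad\omega_n(v)=\langle x_n,v-x_n\rangle,$$
and let $w(\alpha)=\frac12(e_0+\alpha e_1)$. Then $s_n\downarrow1$ strictly, $s_1>2$ and $s_2<4$. Direct calculation gives
$$\omega_n(e_0)=\omega_n(x_{n+1})=0,\qquad\omega_{n+1}(x_n)<0,\qquad\omega_n(w(\alpha))=\frac{s_n\alpha_n\alpha-1}{2(1+s_n^2)}.$$

Let $K_1=[e_0,w(\frac12)]$, $K_2=[e_0,w(0)]$ and $K_3=\mathrm{conv}(K_1\cup K_2)$. Put $r(0)=1$ and $r(1)=2$. For $n\ge2$, put $r(n)=1,2,3$ in the three cases above, respectively.

The half-space $H_0=\{\omega_1\ge0\}$ contains $K_1$. For $n\ge1$, the function $\omega_n$ is negative at the vertices of $K_{r(n)}$ other than $e_0$. So $H_n=\{\omega_{n+1}\ge M_n\omega_n\}$ contains $K_{r(n)}$ if $M_n>0$ is large. In all cases $x_n\notin H_n$.

Define $U_ix_n=P_{H_n}x_n$ when $r(n)=i$, and $U_i=P_{K_i}$ at all other points. Then $U_i$ is a cutter with fixed point set $K_i\ni e_0$. Since $x_n-w(\alpha_n)\rightharpoonup0$, every weak cluster point of $\{x_n:r(n)=i\}$ lies in $K_i$. Hence $U_i$ is demiclosed.

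Lastly, $x_{n+1}\in H_n\cap W_n\subset W_{n+1}$, and $x_{n+1}$ is the point of least norm in $W_{n+1}$. So (2) generates $\{x_n\}$, which has the two weak cluster points $w(0)$ and $w(\frac12)$.

Dykstra's method fails even in finite dimensions, where plain products always converge.

**Theorem 3.** *There are a compact convex set $C_0\subset\mathbb R^4$ and hyperplanes $C_1,C_2,C_3$ with nonempty intersection $\Omega$, a point $u$ and a fair order for which (3) converges to a point different from $P_\Omega u$.*

**Proof.** We view (3) as dual coordinate descent [21]. The dual variable will follow a hexagonal spiral, suggested by Powell's cycling example [22]. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, with subscripts read modulo $3$. Put $t_{2i}=i$ and $t_{2i+1}=i+3$. For $j\ge8$, define
$$w_j=\sum_{i=j}^{j+2}t_i^2e_i,\qquad\nu_j=\frac{e_{j+1}/t_{j+1}-e_{j+2}/t_{j+2}}{t_{j+1}-t_{j+2}}.$$
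The coordinates of $w_j$ lie in $[0,j^2]$, and $\|\nu_j\|\le2/j$. Moreover, $w_{j+1}-w_j$ is a positive integer multiple of $(-1)^je_j$.

**Step 1.** We show that $\langle\nu_j,w_m\rangle\le1$ for all $j,m\ge8$, with equality for $m=j,j+1$, and that
$$\langle\nu_j,w_m\rangle\le1-\frac{(m-j)^2}{36j^2}\qquad(m\ge j+2).\tag{11}$$
The two equalities are immediate. Let $i$ be the even and $i'$ the odd member of $\{j+1,j+2\}$. Write $t_i=t$ and $t_{i'}=t+d$, where $d=3$ for odd $j$ and $d=2$ for even $j$. Let $X,Y>0$ be the square roots of the coordinates of $w_m$ along $e_i,e_{i'}$. The cyclic differences of the three square roots are $3,-2,-1$ in some order, so $Y\le X+d$. Hence
$$1-\langle\nu_j,w_m\rangle=\frac{(X-t)^2}{t(t+d)}+\frac{(X+d)^2-Y^2}{d(t+d)}\ge0.$$

Let $m\ge j+2$. If $m>i$, then $X-t\ge(m-i)/2\ge(m-j)/6$, and $t(t+d)\le j^2$ gives (11). Otherwise $m=i=j+2$, $d=2$, $X=t$ and $Y=t+1$. The second fraction then exceeds $\frac12$, and (11) again follows.

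**Step 2.** Put $\varepsilon=1/100$, $\sigma=\varepsilon^2$ and
$$\beta_j=(1+\varepsilon/j)\nu_j-(-1)^j\sigma j^{-4}e_j,$$
so that $\|\beta_j\|\le3/j$. Let $k\ge9$, $m\in\{k,k+1\}$ and $\|v-w_m\|\le5\sigma/k$. We show that
$$\langle v,\beta_k\rangle\ge\tfrac12,\qquad\langle v,\beta_k\rangle\ge\langle v,\beta_j\rangle\quad\text{if }j>k\text{ or }8\le j\le m-2.\tag{12}$$
For every $j\geq 8$,
$$\big|\langle v,\beta_j\rangle-(1+\varepsilon/j)\langle w_m,\nu_j\rangle\big|\le\sigma\Big(\frac{m^2}{j^4}+\frac{15}{jk}\Big).$$
For $j\ge k$, this error is at most $19\sigma/k^2$. This proves the first inequality in (12). For $j>k$, it also gives
$$\langle v,\beta_k-\beta_j\rangle\ge(\varepsilon/2-38\sigma)/k^2>0.$$
For $j\le m-2$, put $\Delta=(m-j)^2/j^2$. Since $m\le j(m-j)$ and $\Delta\ge4/j^2$, the errors for $j$ and $k$ are each at most $5\sigma\Delta$. Using (11) and $1/j-1/k\le\Delta$, we get
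$$\langle v,\beta_k-\beta_j\rangle\ge\big(\tfrac1{36}-\varepsilon-10\sigma\big)\Delta>0.$$

**Step 3.** We define the sets and locate the projections. In $\mathbb R^3\times\mathbb R$, let
$$C_0=\overline{\mathrm{conv}}\big(\{(\sigma\beta_j,0):j\ge8\}\cup\{(0,-\sigma)\}\big),\qquad C_i=(e_i,0)^\perp\quad(i=1,2,3),$$
and let $u=(w_9,-\sigma)$. Then $P_\Omega u=(0,-\sigma)$.

Let $k\geq 9$, and let $w$ be within $\sigma/k$ of the segment $[w_k,w_{k+1}]$. Let $p$ be the projection of $w$ onto $[\sigma\beta_{k-1},\sigma\beta_k]$. Since $\|p\|\le4\sigma/k$, the vector $v=w-p$ is within $5\sigma/k$ of $[w_k,w_{k+1}]$. By (12), convexity and the choice of $p$,
$$\langle v,p\rangle\ge\langle v,\sigma\beta_j\rangle\quad\forall j\ge8,\qquad\langle v,p\rangle\ge\sigma/2\ge\sigma^2.$$
These inequalities say that
$$P_{C_0}(w,-\sigma)=(p,0),\qquad\text{where }\|p\|\le4\sigma/k.\tag{13}$$
If $\|w-w_{k+1}\|\le\sigma/k$, we can apply (12) with $m=k+1$ to $v=w-\sigma\beta_k$. In that case (13) holds with $p=\sigma\beta_k$.

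**Step 4.** We construct the order. In (3) we always have $x_n+\sum_{i=0}^3q_i=u$. Write $u-q_1-q_2-q_3=(w,-\sigma)$, and let $G(w)$ be the $\mathbb R^3$-component of $P_{C_0}(w,-\sigma)$. A step with $C_0$ followed by a step with $C_i$ performs
$$w\mapsto w-\langle G(w),e_i\rangle e_i.$$
Stage $k=9,10,\dots$ repeats this pair with $i\equiv k\pmod3$. It ends as soon as $\theta=(-1)^k\langle w,e_k\rangle$ reaches or exceeds $\theta^*=(-1)^kt_{k+3}^2$.

Put $\rho_k=\sigma^2k^{-4}$. We claim that every stage ends and that, at the start of stage $k$,
$$|\langle w,e_j\rangle-t_j^2|\le\rho_{j-3}\qquad(j=k,k+1,k+2).\tag{14}$$
This holds for $k=9$. Assume it for $k$. Then $\|w-w_k\|\le\sigma/k$ and $\theta<\theta^*$.

During the stage only $\theta$ changes, through a map $\theta\mapsto\psi(\theta)$. Since $G$ is monotone and nonexpansive, $\psi(\theta)-\theta$ is nonincreasing and $\psi$ is nondecreasing. The point with $\theta=\theta^*$ is within $\sigma/k$ of $w_{k+1}$. There $G=\sigma\beta_k$, so $\psi(\theta^*)=\theta^*+\rho_k$. Therefore
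$$\theta+\rho_k\le\psi(\theta)\le\theta^*+\rho_k\qquad\text{for }\theta<\theta^*.$$
The stage thus ends after finitely many pairs, with (14) valid for $k+1$. The resulting order is fair.

During stage $k$, the point $w$ stays on the segment between its initial and final positions, hence within $\sigma/k$ of $[w_k,w_{k+1}]$. By (13), every iterate of the stage is $(p,0)$, possibly with one coordinate replaced by zero, where $\|p\|\le4\sigma/k$. Hence $x_n\to(0,0)\ne P_\Omega u$. □
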